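# A SEQUENTIAL UPDATING SCHEME OF THE LAGRANGE MULTIPLIER WITHOUT A CORRECTION STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex programs with $m$ separable blocks coupled by linear equations, Dai, Han, Yuan and Zhang proposed to update the Lagrange multiplier after every block subproblem. They proved convergence when each sweep is followed by a correction step and the coefficient matrices have full column rank. We remove the correction step. Each block minimizes the plain augmented Lagrangian at a fixed convex combination of the $m$ most recent multipliers, and then takes the ordinary multiplier step. We determine exactly which weights give convergence from every starting point on all problems with a KKT point and solvable subproblems. Every block must average only its own multiplier and that of its cyclic successor, at most one block may ignore its successor, and no two consecutive blocks may ignore themselves. For these weights the multipliers, constraint images and objective values converge without rank assumptions. Under full column rank the primal iterates converge too, even with summable errors. If every block gives positive weight to both multipliers, the ergodic rate is $O(1/k)$ and the KKT residual of the last iterate is $o(1/\sqrt k)$. For $m\ge3$, damping the multiplier steps by a common factor in $(0,1)$ makes every choice of weights fail on some problem.

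## 1. Introduction

We consider the separable convex minimization model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

where $m\ge2$, the $\theta_i$ are closed proper convex functions, the $\mathcal X_i\subseteq\mathbb R^{n_i}$ are closed convex sets, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Write $Ax=\sum_iA_ix_i$. For a symmetric positive definite penalty matrix $H$, the augmented Lagrangian function is

$$\mathcal L_H(x,\lambda)=\sum_i\theta_i(x_i)-\lambda^T(Ax-b)+\tfrac12\|Ax-b\|_H^2 .$$

Splitting methods minimize it over one block at a time. If a multiplier step follows every block, a sweep reads, for $i=1,\dots,m$,

$$\begin{cases}x_i^{k+1}\in\arg\min\{\mathcal L_H(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\bar\lambda_i^k)\mid x_i\in\mathcal X_i\},\\[2pt] \lambda_i^{k+1}=\bar\lambda_i^k-H\big(\sum_{j\le i}A_jx_j^{k+1}+\sum_{j>i}A_jx_j^k-b\big).\end{cases}\tag{1.2}$$

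It remains to choose the multiplier $\bar\lambda_i^k$ passed to block $i$.

Two choices are classical. The choice $\bar\lambda_i^k=\lambda_m^k$ gives the alternating direction method of multipliers (ADMM), which converges for $m=2$ [7] and may diverge for $m\ge3$ [4]. Passing on the newest multiplier gives the Peaceman–Rachford method and its direct extension. Damping the multiplier step makes this method convergent for $m=2$ [9], but the damped method may still diverge for $m\ge3$ [8].

Dai, Han, Yuan and Zhang [5] started from the second choice. They used a sweep with sequential multiplier updates as a predictor, and corrected all variables with an adaptively computed step size. Their main theorem [5, Theorem 4.3] gives convergence when every $A_i$ has full column rank, and [5, Theorem 5.3] allows summable errors in the subproblems. Shen, Zuo and Zhang [18] later relaxed the step size conditions. Another well-known correction is the Gaussian back substitution of He, Tao and Yuan [10].

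A second line of work starts from resolvent splittings for monotone operators [17, 15, 2], which yield multi-block versions of ADMM [15, 3]. Closest to the present paper is the method of Malitsky and Tam [15, Algorithm 4], which has plain Gauss–Seidel subproblems and one multiplier per block. The existence of a convergent method with such subproblems is thus due to them. Characterization theorems in this area concern general monotone operators: Ryu [17] treats two operators without lifting, and Åkerman, Chenchene, Giselsson and Naldi [1] treat averaged splittings with minimal lifting. They do not decide which schemes (1.2) converge on convex programs.

We show that (1.2) converges as it stands if each block receives an average of the two *oldest* of the last $m$ multipliers:

$$\bar\lambda_i^k=\nu_i\lambda_i^k+(1-\nu_i)\lambda_{i+1}^k,\qquad \lambda_{m+1}^k:=\lambda_1^{k+1}.\tag{1.3}$$

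For example, $\nu_i\equiv\frac12$ works for every $m$ and every $H$. We also show that no other kind of average works. Let $W=(w_{ij})$ be any stochastic $m\times m$ matrix, that is, a nonnegative matrix with unit row sums, and let

$$\bar\lambda_i^k=\sum_{j<i}w_{ij}\lambda_j^{k+1}+\sum_{j\ge i}w_{ij}\lambda_j^k.\tag{1.4}$$

Both classical choices have this form. Read block indices modulo $m$, put $\nu_i=w_{ii}$, and call $W$ *admissible* if

- **(C1)** $w_{ij}=0$ unless $j\in\{i,i+1\}$, so that (1.4) reduces to (1.3);
- **(C2)** $\nu_i=1$ for at most one $i$;
- **(C3)** $\nu_i+\nu_{i+1}>0$ for every $i$.

Our main result (Theorems 4.4 and 6.3) is that *the scheme (1.2), (1.4) converges from every starting point, on every problem with a KKT point and solvable subproblems, if and only if $W$ is admissible.* Convergence refers to the multipliers, the vectors $A_ix_i^k$ and the objective values, and to $x^k$ itself under full column rank.

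This gives the conclusion of [5, Theorem 4.3] for a sequential scheme that has no correction step. The same criterion contains the convergence of two-block ADMM and the failure of both direct extensions. To our knowledge the criterion is new. Remark 4.1 describes what its sufficiency proof shares with [10] and [15].

We further prove that, for $m\ge3$, every $W$ fails once the multiplier steps are damped by a common factor $\tau\in(0,1)$. For three-block ADMM and $0<\tau\le80/119$, failure was proved by Xu and Wang [19, Theorem 3.2], within a narrower class of problems. Small steps that depend on the problem, as in [13], are not excluded.

Section 2 collects preliminaries and Section 3 states the algorithm. Section 4 proves convergence and the rates, and Section 5 treats inexact subproblems. Section 6 proves necessity, and Section 7 concludes.

## 2. Preliminaries

Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere, and let $f(x)=\sum_if_i(x_i)$. The all-ones vector is $\mathbf 1$. A *KKT point* of (1.1) is a pair $(x^*,\lambda^*)$ with

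$$Ax^*=b,\qquad A_i^T\lambda^*\in\partial f_i(x_i^*),\quad i=1,\dots,m.$$

Every solution of the variational inequality used in [5] is such a pair.

**Assumption A.** Problem (1.1) has a KKT point, and the subproblems in (1.2) have minimizers.

The second requirement follows from the first when every $A_i$ has full column rank.

Replacing $(A_i,b,\lambda)$ by $(H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda)$ reduces the scheme to the case $H=I$. We therefore take $H=I$ in all proofs.

Let $f_i^*$ be the conjugate of $f_i$, and put $g_i(\lambda)=f_i^*(A_i^T\lambda)-b^T\lambda/m$. Under Assumption A these functions are closed, proper and convex, and $-\sum_ig_i$ is the dual function of (1.1). The subgradient inequality for $f_i^*$ gives

$$A_i^T\lambda\in\partial f_i(x_i)\ \Longrightarrow\ A_ix_i-b/m\in\partial g_i(\lambda).\tag{2.1}$$

Hence every KKT point yields an element of

$$\mathcal S=\Big\{(\lambda,y_1,\dots,y_m)\ \Big|\ y_i\in\partial g_i(\lambda),\ \sum_iy_i=0\Big\}.$$

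The first component of any element of $\mathcal S$ minimizes $\sum_ig_i$, so it solves the dual problem.

Besides monotonicity of $\partial g_i$, we need one consequence of convexity.

**Lemma 2.1.** *Let $g$ be convex, $y\in\partial g(\lambda)$, $y+e\in\partial g(\lambda+u)$ and $y+\hat e\in\partial g(\lambda+\hat u)$. Then*

$$-(u-\hat u)^T(e-\hat e)\le u^T\hat e\le u^Te+\hat u^T\hat e .$$

*Proof.* The function $h(v)=g(\lambda+v)-g(\lambda)-y^Tv$ is nonnegative and vanishes at $0$. Since $e\in\partial h(u)$, we have $h(u)\le u^Te$. Since $\hat e\in\partial h(\hat u)$,

$$(u-\hat u)^T\hat e\le h(u)-h(\hat u)\le u^Te,$$

which is the upper bound. By symmetry $\hat u^Te\le u^Te+\hat u^T\hat e$, and this rearranges to the lower bound. □

## 3. A sequential updating scheme without correction

The scheme (1.2), (1.4) is written out below.

> **Algorithm 1.**
>
> **Input:** a stochastic matrix $W$, a penalty matrix $H$, and points $x_i^0\in\mathbb R^{n_i}$, $\lambda_i^0\in\mathbb R^l$ for $i=1,\dots,m$.
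>
> For $k=0,1,\dots$ and, within each $k$, for $i=1,\dots,m$:
>
> 1. $\bar\lambda_i^k=\sum_{j<i}w_{ij}\lambda_j^{k+1}+\sum_{j\ge i}w_{ij}\lambda_j^k$.
> 2. $c_i^k=\sum_{j<i}A_jx_j^{k+1}+\sum_{j>i}A_jx_j^k-b$.
> 3. $x_i^{k+1}\in\arg\min\{f_i(x_i)-(\bar\lambda_i^k)^TA_ix_i+\frac12\|A_ix_i+c_i^k\|_H^2\}$.
> 4. $\lambda_i^{k+1}=\bar\lambda_i^k-H(A_ix_i^{k+1}+c_i^k)$.

*Remark 3.1.* The outputs of the subproblems are the new iterates, and no step size is computed. The algorithm stores $m$ multipliers, which may all be initialized to the same vector.

*Remark 3.2.* For $m=2$, condition (C1) is vacuous. Every $(\nu_1,\nu_2)\in[0,1]^2$ is admissible except $(1,1)$ and the Peaceman–Rachford choice $(0,0)$. The choice $(0,1)$ is ADMM. For $m\ge3$, both classical choices violate (C1).

The next lemma shows that infeasibility and disagreement among the multipliers provide a stopping criterion.

**Lemma 3.1.** *Given Line 4, Line 3 is equivalent to $A_i^T\lambda_i^{k+1}\in\partial f_i(x_i^{k+1})$. Consequently, for $k\ge1$,*

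$$\operatorname{dist}\big(A_i^T\lambda_m^k,\partial f_i(x_i^k)\big)\le\|A_i\|\,\|\lambda_m^k-\lambda_i^k\|.$$

*In particular, $(x^k,\lambda_m^k)$ is a KKT point if $Ax^k=b$ and $\lambda_1^k=\dots=\lambda_m^k$.*

*Proof.* The gradient at $x_i^{k+1}$ of the smooth part of the objective in Line 3 is $-A_i^T\lambda_i^{k+1}$. □

## 4. Convergence

In this section Assumption A holds and $W$ is admissible. Put $\omega_i=1-\nu_i$.

We number the block steps consecutively. For $t=(k-1)m+i$ with $k\ge0$ and $1\le i\le m$, set

$$z_t=\lambda_i^k,\qquad y_t=A_ix_i^k-b/m,\qquad \Delta_t=z_{t+1}-z_t .$$

For $t\ge0$, the constraint residual after step $t$ is $r_t=y_t+y_{t-1}+\dots+y_{t-m+1}$. Extend $\nu_t,\omega_t,g_t$ periodically in $t$. By (C1), Lemma 3.1 and (2.1),

$$z_t=\nu_tz_{t-m}+\omega_tz_{t-m+1}-r_t,\qquad y_t\in\partial g_t(z_t)\qquad(t\ge1).\tag{4.1}$$

The linear recursion in (4.1) can also be written as

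$$r_{t+m}=-(\nu_t\Delta_t+\Delta_{t+1}+\dots+\Delta_{t+m-1}).\tag{4.2}$$

Let $(u_t,e_t)$ be the difference of any two solutions $(z_t,y_t)$ of this linear recursion. Choose $s_t$, $t\ge1-m$, with $s_t-s_{t-1}=e_t$, and put $p_t=u_t+s_t$. The two residuals differ by $s_t-s_{t-m}$, so the recursion becomes

$$p_{t+m}=p_t+\omega_t(u_{t+1}-u_t)\qquad(t\ge1-m).\tag{4.3}$$

The sequence $s_t$ is determined up to an additive constant. We always choose this constant so that

$$p_t=0\quad\text{whenever }\omega_t=0.\tag{4.4}$$

This is possible because, by (C2), at most one residue class of $t$ is concerned, and $p_t$ is constant on that class by (4.3). Define

$$\mathcal E_t=\|s_t\|^2-\|p_t\|^2+\sum_{j=0}^{m-1}\frac{\|p_{t+j}\|^2}{\omega_{t+j}},\tag{4.5}$$

where terms with $\omega_{t+j}=0$ are omitted.

**Lemma 4.1.** *For $t\ge0$ we have $\mathcal E_t\ge0$ and*

$$\mathcal E_t-\mathcal E_{t+1}=2u_{t+1}^Te_{t+1}+\nu_t\|u_{t+1}-u_t\|^2,\tag{4.6}$$

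$$\max\{\|u_{t+1}\|,\|e_{t+1}\|\}\le\sqrt{\mathcal E_t}+\sqrt{\mathcal E_{t+1}}.\tag{4.7}$$

*Proof.* Let $d=u_{t+1}-u_t$. By (4.3), the sum in (4.5) changes from $t$ to $t+1$ by

$$2p_t^Td+\omega_t\|d\|^2.$$

By (4.4), this remains true when $\omega_t=0$. The remaining part of $\mathcal E_t$ equals $-\|u_t\|^2-2u_t^Ts_t$, and it changes by

$$-2u_t^Td-\|d\|^2-2s_t^Td-2u_{t+1}^Te_{t+1}=-2p_t^Td-\|d\|^2-2u_{t+1}^Te_{t+1}.$$

Adding the two changes gives (4.6).

Since all $\omega_t\le1$, we have $\mathcal E_t\ge\|s_t\|^2+\|p_{t+1}\|^2$. Now (4.7) follows from $u_{t+1}=p_{t+1}-s_{t+1}$ and $e_{t+1}=s_{t+1}-s_t$. □

*Remark 4.1.* Recursion (4.3) has the form of the update in the splitting of Malitsky and Tam [15]. There the first and last operators have special roles, whereas (4.3) continues unchanged from one sweep into the next. When $\nu_m=1$, (4.3) is a Gaussian back substitution of the type in [10], acting on tail sums of constraint images. That part of the family is therefore a variant of a known method in different variables.

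We apply Lemma 4.1 twice, comparing the run first with a solution and then with its own shift by one sweep.

**Lemma 4.2.** (i) *Let $(\lambda^*,y^*)\in\mathcal S$, extend $y_t^*$ periodically, and take $u_t=z_t-\lambda^*$, $e_t=y_t-y_t^*$. Then $\mathcal E_t$ is nonincreasing for $t\ge0$, the sequences $u_t,e_t$ are bounded, $u_t^Te_t\to0$, and*

$$\sum_{t\ge0}\nu_t\|\Delta_t\|^2\le\mathcal E_0.$$

(ii) *The quantity*

$$\mathcal F_t=\|r_{t+m}\|^2+\nu_t\omega_t\|\Delta_t\|^2+\sum_{j=1}^{m-1}\omega_{t+j}\|\Delta_{t+j}\|^2$$

*is nonincreasing for $t\ge0$, and $(z_{t+m}-z_t)^T(y_{t+m}-y_t)\to0$.*

*Proof.* (i) The sequence $(\lambda^*,y_t^*)$ solves the linear recursion because $\sum_iy_i^*=0$. Monotonicity of $\partial g_t$ gives $u_t^Te_t\ge0$ for $t\ge1$. The assertions follow by summing (4.6) and using (4.7).

(ii) Take $u_t=z_{t+m}-z_t$, $e_t=y_{t+m}-y_t$ and $s_t=r_{t+m}$. By (4.2), $p_t=\omega_t\Delta_t$. Thus (4.4) holds and (4.5) equals $\mathcal F_t$. Again $u_t^Te_t\ge0$ for $t\ge1$, and we sum (4.6). □

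If $\nu_t=0$, Lemma 4.2(i) gives no decay of $\Delta_t$. Condition (C3) and Lemma 2.1 supply it.

**Lemma 4.3.** *We have $\Delta_t\to0$ and $r_t\to0$.*

*Proof.* By Lemma 4.2(i), $\Delta_t\to0$ along each residue class with $\nu_t>0$.

Let $u_t,e_t$ be as in Lemma 4.2(i), and put $d_t=e_{t+m}-e_t$. Lemmas 2.1 and 4.2 give $u_t^Te_{t+m}\to0$ and $u_{t+m}^Te_t\to0$. Hence

$$u_t^Td_t\to0,\qquad u_{t+m}^Td_t\to0.\tag{4.8}$$

By (4.2),

$$d_t=r_{t+m}-r_{t+m-1}=\nu_{t-1}\Delta_{t-1}+\omega_t\Delta_t-\Delta_{t+m-1}.$$

Now let $t\to\infty$ along a class with $\nu_t=0$. By (C3), both $\nu_{t-1}$ and $\nu_{t+1}$ are positive. Therefore

$$d_t=\Delta_t+o(1),\qquad d_{t+1-m}=-\Delta_t+o(1).$$

Since $u_t$ is bounded, (4.8) yields

$$\|\Delta_t\|^2=u_{t+1}^T\Delta_t-u_t^T\Delta_t=-u_{t+1}^Td_{t+1-m}-u_t^Td_t+o(1)\to0 .$$

Finally, $r_t\to0$ by (4.2). □

**Theorem 4.4.** *Let Assumption A hold and let $W$ be admissible. For every $H$ and every starting point, Algorithm 1 has the following properties.*

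(i) *The sequences $\lambda_1^k,\dots,\lambda_m^k$ converge to a common dual solution $\lambda^\infty$.*

(ii) *Each $A_ix_i^k$ converges, $Ax^k\to b$, and $f(x^k)$ tends to the optimal value.*

(iii) *If every $A_i$ has full column rank, $(x^k,\lambda_m^k)$ converges to a KKT point.*

*Proof.* Choose $i_0$ with $\nu_{i_0}=\max_i\nu_i$. By boundedness there are times $T_n\to\infty$, all congruent to $i_0$, along which $(z_{T_n},y_{T_n},\dots,y_{T_n+m-1})$ converges. By Lemma 4.3 and closedness of the graphs of $\partial g_i$, the limit defines an element $(\lambda^\infty,y^\infty)\in\mathcal S$.

Put $u_t=z_t-\lambda^\infty$ and $e_t=y_t-y_t^\infty$. For a given $T=T_n$, normalize $s$ by $p_T=0$. This satisfies (4.4) by the choice of $i_0$. Then

$$s_T=-u_T,\qquad p_{T+j}=u_{T+j}-u_T+e_{T+1}+\dots+e_{T+j}\quad(1\le j<m).$$

Hence the corresponding value $\mathcal E_{T_n}$ tends to zero as $n\to\infty$. By Lemma 4.2(i) and (4.7),

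$$\sup_{t>T_n}\max\{\|u_t\|,\|e_t\|\}\le2\sqrt{\mathcal E_{T_n}}.$$

The left side does not depend on the normalization, so $u_t\to0$ and $e_t\to0$. This proves (i) and the first two claims of (ii).

For a KKT point $(x^*,\lambda^*)$, convexity and Lemma 3.1 give

$$(\lambda^*)^T(Ax^k-b)\le f(x^k)-f(x^*)\le\sum_i(\lambda_i^k)^TA_i(x_i^k-x_i^*).$$

Both bounds tend to zero, which completes (ii).

Under full column rank, convergence of $A_ix_i^k$ implies convergence of $x_i^k$. Passing to the limit in Lemma 3.1 proves (iii). □

The same identity gives rates by the standard arguments of [11, 12, 6].

**Theorem 4.5.** *In the setting of Theorem 4.4, let $H=I$ and $\nu_i<1$ for $i<m$. For a KKT point $(x^*,\lambda^*)$, put*

$$D=\sum_{i=1}^{m-1}\frac1{\omega_i}\Big\|\nu_i\lambda_i^0+\omega_i\lambda_{i+1}^0-\lambda_m^0-\sum_{j>i}A_j(x_j^0-x_j^*)\Big\|^2 .$$

(i) *The average $\bar x^K=\frac1K\sum_{k=1}^Kx^k$ satisfies, for all $\lambda\in\mathbb R^l$,*

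$$f(\bar x^K)-f(x^*)-\lambda^T(A\bar x^K-b)\le\frac{\|\lambda_m^0-\lambda\|^2+D}{2K}.$$

*In particular, $\|A\bar x^K-b\|$ and $|f(\bar x^K)-f(x^*)|$ are $O(1/K)$.*

(ii) *If also $\nu_{\min}:=\min_i\nu_i>0$, then for $k\ge1$,*

$$\|Ax^k-b\|^2+\sum_{i=1}^{m-1}\omega_i\|\lambda_{i+1}^k-\lambda_i^k\|^2\le\frac{(m+1)\big(\|\lambda_m^0-\lambda^*\|^2+D\big)}{\nu_{\min}\,k},$$

*and the left side is $o(1/k)$.*

*Proof.* (i) Let $y_i^*=A_ix_i^*-b/m$. For any $\lambda$, the sequence $(\lambda,y_t^*)$ solves the linear recursion. Take $u_t=z_t-\lambda$ and $e_t=y_t-y_t^*$, normalized by $p_0=0$. By (4.3), the vectors $p_1,\dots,p_{m-1}$ are those in the definition of $D$. Hence $\mathcal E_0=\|\lambda_m^0-\lambda\|^2+D$.

For $t=(k-1)m+i\ge1$, Lemma 3.1 gives

$$f_i(x_i^k)-f_i(x_i^*)-\lambda^Te_t\le u_t^Te_t.$$

By (4.6), the sum of the right sides over $1\le t\le Km$ is at most $\mathcal E_0/2$. Convexity of $f$ proves the inequality. The $O(1/K)$ bounds follow by maximizing over $\|\lambda-\lambda^*\|\le1$ and using $f(\bar x^K)-f(x^*)\ge(\lambda^*)^T(A\bar x^K-b)$.

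(ii) The left side is at most $\mathcal F_{(k-1)m}$. By (4.2),

$$\mathcal F_t\le(m+1)\sum_{j=0}^{m-1}\|\Delta_{t+j}\|^2.$$

With $\lambda=\lambda^*$, Lemma 4.2(i) gives $\sum_{k\ge0}\mathcal F_{km}\le(m+1)\mathcal E_0/\nu_{\min}$. The terms of this series are nonincreasing by Lemma 4.2(ii), and both claims follow. □

By Lemma 3.1, part (ii) says that the KKT residual of $(x^k,\lambda_m^k)$ is $o(1/\sqrt k)$.

## 5. An inexact version

We use the error criterion of [5].

> **Algorithm 2.** Choose $\epsilon_k\ge0$ with $\sum_k\epsilon_k<\infty$. Run Algorithm 1, but accept in Line 3 any point $x_i^{k+1}$ within distance $\epsilon_k$ of the exact minimizer. Use this point in Line 4 and in all later steps.

**Theorem 5.1.** *Suppose that (1.1) has a KKT point, every $A_i$ has full column rank, and $W$ is admissible. Then, in Algorithm 2, the pairs $(x^k,\lambda_i^k)$, $i=1,\dots,m$, converge to a common KKT point.*

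*Proof.* We use a known perturbation argument for nonexpansive iterations (cf. [14]). For $T\ge0$, let $\mathcal R^T$ be the sequence $(z_t,y_t)$ that follows the inexact run through step $T$ and is exact afterwards. By Theorem 4.4, applied from the next complete sweep, the iterates of $\mathcal R^T$ converge to a KKT point.

Let $T=km+i\ge1$. Both $\mathcal R^T$ and $\mathcal R^{T-1}$ satisfy the linear recursion in (4.1). Their difference $(u_t,e_t)$ vanishes for $t<T$, and

$$u_T=-e_T,\qquad\|e_T\|\le\|A_i\|\epsilon_k.$$

Take $s_t=0$ for $t<T$. By (4.3), $p_t=0$ for $t\le T+m-2$, so (4.4) holds and $\mathcal E_{T-1}=0$. Then (4.6) gives $\mathcal E_T\le2\|e_T\|^2$.

For $t>T$ both runs are exact, so $u_t^Te_t\ge0$ and $\mathcal E_t\le\mathcal E_T$. By (4.7),

$$\sup_t\max\{\|u_t\|,\|e_t\|\}\le2\sqrt2\,\|A_i\|\epsilon_k .$$

These bounds are summable in $T$. Hence $\mathcal R^T$ converges to the inexact run uniformly in $t$, and by full column rank the same holds for the primal iterates. The limits in $t$ and $T$ may therefore be exchanged. Since the set of KKT points is closed, the assertion follows. □

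## 6. Necessity of the conditions

In this section $W$ is an arbitrary stochastic matrix. We also allow damping, replacing Line 4 by

$$\lambda_i^{k+1}=\bar\lambda_i^k-\tau H(A_ix_i^{k+1}+c_i^k),\qquad0<\tau\le1.\tag{6.1}$$

A *test problem* is an instance of (1.1) with a KKT point in which $A_i=I$, $b=0$, each $\theta_i$ is a convex quadratic (possibly zero), and each $\mathcal X_i$ is a subspace. We say that $(W,\tau)$ *fails* if, on some test problem, some run with $H=I$ has primal iterates that do not converge to a solution.

We look for runs proportional to $\zeta^{-k}$, where $\zeta\in\mathbb C$ and $0<|\zeta|<1$. Put $\varepsilon=1-\zeta$, let $U$ be the upper triangular part of $W$ including the diagonal, and define

$$W_\zeta=W-\varepsilon U,\qquad R_\zeta=(I-(1-\tau)W_\zeta)^{-1}.$$

The inverse exists because $\|W_\zeta\|_\infty\le1$. Let $J_\zeta$ have entries $1$ for $j\le i$ and $\zeta$ for $j>i$. Subtracting consecutive rows shows that

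$$J_\zeta^{-1}=\varepsilon^{-1}(I-P_\zeta),\qquad P_\zeta v=(\zeta v_m,v_1,\dots,v_{m-1})^T.$$

Set

$$\Phi_\zeta=J_\zeta^{-1}R_\zeta(I-W_\zeta).$$

This matrix is invertible. Indeed, if $v=W_\zeta v\neq0$ and $i$ is the first index at which $|v_i|$ is maximal, row $i$ gives $|v_i|<|v_i|$.

The following alternative is modelled on the diagonal scaling arguments of robust control [16].

**Lemma 6.1.** *If $(W,\tau)$ does not fail, then for each $0<|\zeta|<1$ there is $\eta\in\mathbb C^m$ such that*

$$\operatorname{Re}\sum_i\eta_i\,\overline{\xi_i}\,(\Phi_\zeta\xi)_i>0\qquad\text{for all }\xi\in\mathbb C^m\setminus\{0\}.\tag{6.2}$$

*Proof.* Consider the convex hull of the vectors $\big(\overline{\xi_i}(\Phi_\zeta\xi)_i\big)_{i=1}^m$ with $\|\xi\|=1$. It is compact. If it does not contain $0$, strict separation gives (6.2).

Suppose it contains $0$. Absorbing the convex weights into the vectors, we obtain a nonzero matrix $\Xi\in\mathbb C^{m\times q}$ such that, for each $i$, row $\Xi_i$ is orthogonal in $\mathbb C^q$ to row $X_i$ of $X=-\Phi_\zeta\Xi$. Put $\Lambda=\tau R_\zeta\Xi$. Since $I-\tau W_\zeta R_\zeta=R_\zeta(I-W_\zeta)$, we have

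$$\Xi=W_\zeta\Lambda-J_\zeta X,\qquad\Lambda=W_\zeta\Lambda-\tau J_\zeta X.\tag{6.3}$$

Identify $\mathbb C^q$ with $\mathbb R^{2q}$, and take the test problem with $\theta_i=0$ and $\mathcal X_i=\mathbb CX_i$. It has the KKT point $(0,0)$. Set $x_i^k=\zeta^{-k}X_i$ and $\lambda_i^k=\zeta^{-k}\Lambda_i$. Then

$$\bar\lambda_i^k=\zeta^{-k-1}(W_\zeta\Lambda)_i,\qquad x_i^{k+1}+c_i^k=\zeta^{-k-1}(J_\zeta X)_i.$$

The second identity in (6.3) gives (6.1). By the first, the gradient of the smooth part in Line 3 is $-\zeta^{-k-1}\Xi_i$, which is orthogonal to $\mathcal X_i$. So these sequences form a run. It is unbounded because $X\ne0$ and $|\zeta|<1$, a contradiction. □

Define the stochastic matrix

$$\widetilde W=\tau\sum_{n\ge1}(1-\tau)^{n-1}W^n.$$

It equals $W$ when $\tau=1$, and it satisfies $I-\widetilde W=R_1(I-W)$.

**Lemma 6.2.** *If $(W,\tau)$ does not fail, then $I-W$ has rank $m-1$ and $\widetilde W$ satisfies* (C1).

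*Proof.* **Step 1: the rank.** Suppose $Wv=v$ for a nonconstant $v\in\mathbb R^m$. Take $\mathcal X_i=\mathbb R$ and $\theta_i(x)=\frac12(x+v_i)^2$. Then $x_i^k=0$, $\lambda_i^k=v_i$ is a constant run. The point $x=0$ is not optimal, because the derivatives $\theta_i'(0)=v_i$ are not all equal. Hence $\ker(I-W)$ is spanned by $\mathbf 1$.

Let $\pi$ be a probability vector with $\pi^TW=\pi^T$, and put

$$C=(I-P_1)(I-\widetilde W).$$

Clearly $C\mathbf 1=0$ and $\mathbf 1^TC=0$. If $Cv=0$, then $(I-\widetilde W)v$ is a multiple of $\mathbf 1$, and multiplication by $\pi^T$ shows that it is zero. Thus $C$ has rank $m-1$. Since $\widetilde W\ne I$,

$$\operatorname{tr}C=\sum_i(1-\widetilde w_{ii}+\widetilde w_{i-1,i})>0.$$

**Step 2: the limit $\zeta\to1$.** Take $\zeta=(1-\delta^2)e^{-\mathrm i\delta}$ with $\delta\downarrow0$. Then $\varepsilon/\delta\to\mathrm i$ and $\delta\Phi_\zeta\to-\mathrm iC$. Normalize the vectors of Lemma 6.1 to unit length, and pass to a subsequence along which they converge to some $\eta\neq0$. By (6.2), the matrix $M=-\mathrm i\operatorname{diag}(\eta)C$ satisfies $M+M^*\succeq0$.

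Since $M\mathbf 1=0$, the quadratic form of $M+M^*$ vanishes at $\mathbf 1$. Hence $M^*\mathbf 1=0$, that is, $\eta^TC=0$. It follows that $\eta=\eta_0\mathbf 1$ for a scalar $\eta_0\ne0$.

**Step 3: a second test vector.** Put $\kappa=\pi^TU\mathbf 1$. If $i$ is the first index with $\pi_i>0$, then $\pi^TW=\pi^T$ forces $w_{ij}=0$ for $j<i$. Hence $\kappa\ge\pi_i>0$.

We solve $\Phi_\zeta\xi=\varepsilon\mathbf 1$ in the form $\xi=a\mathbf 1+\varepsilon v$ with $\pi^Tv=0$. The equation becomes

$$(I-W)v+aU\mathbf 1+\varepsilon Uv=R_\zeta^{-1}J_\zeta\mathbf 1.\tag{6.4}$$

At $\varepsilon=0$ the left side is an invertible linear function of $(a,v)$. Indeed, if it vanishes, multiplication by $\pi^T$ gives $a=0$, and then $v=0$ by Step 1.

The right side of (6.4) tends to $\tau m\mathbf 1$. So $(a,v)$ converges, with $a\to\tau m/\kappa>0$. Inserting this $\xi$ in (6.2), dividing by $\delta$ and passing to the limit gives $\operatorname{Re}(\mathrm i\eta_0)\ge0$. On the other hand,

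$$0\le\operatorname{tr}(M+M^*)=-2\operatorname{Re}(\mathrm i\eta_0)\operatorname{tr}C.$$

Thus $\eta_0$ is real, and the positive semidefinite matrix $M+M^*=-\mathrm i\eta_0(C-C^T)$ has trace zero. We conclude that $C=C^T$.

**Step 4: the support of $\widetilde W$.** Define a skew-symmetric matrix $Q$ by $Q_{ii}=0$ and $Q_{i,i+h}=h-m/2$ for $1\le h\le m-1$. Then $Q_{ij}-Q_{i+1,j}$ equals $1-m/2$ if $j\in\{i,i+1\}$, and equals $1$ otherwise.

Put $V=I-\widetilde W$. Its row sums vanish, and $C_{ij}=V_{ij}-V_{i-1,j}$. Since $C$ is symmetric,

$$0=\sum_{i,j}Q_{ij}C_{ij}=\sum_{i,j}(Q_{ij}-Q_{i+1,j})V_{ij}=-\frac m2\sum_i(1-\widetilde w_{ii}-\widetilde w_{i,i+1}).$$

Every term of the last sum is nonnegative, so all of them vanish. This is (C1). □

**Theorem 6.3.** *Let $m\ge2$. If the stochastic matrix $W$ is not admissible, then $(W,1)$ fails. Thus admissibility is necessary in Theorem 4.4, even for test problems.*

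*Proof.* Suppose that $(W,1)$ does not fail. Lemma 6.2 gives (C1). It also gives (C2), because each $\nu_i=1$ produces a zero row of $I-W$.

Suppose that (C3) is violated, say $\nu_{i-1}=\nu_i=0$. Take the scalar test problem with all $\theta_j=0$, $\mathcal X_i=\{0\}$, and $\mathcal X_j=\mathbb R$ for $j\ne i$. For all integers $k$, let $\lambda_i^k=(-1)^k$ and $\lambda_j^k=0$ for $j\ne i$. In the notation of Section 4, define

$$r_t=\nu_tz_{t-m}+\omega_tz_{t-m+1}-z_t,\qquad y_t=\tfrac12(r_t-r_{t-1}).$$

Since $r_{t-m}=-r_t$, we have $y_t+\dots+y_{t-m+1}=r_t$, so Line 4 holds.

For $t\equiv i$ we have $r_t=r_{t-1}=-z_t\neq0$, and hence $y_t=0$. The inclusion in Lemma 3.1 holds for block $i$ because $\partial f_i(0)=\mathbb R$. It holds for the other blocks because their multipliers vanish. We have obtained a run with $x^{k+1}=-x^k\ne0$, a contradiction. □

*Remark 6.1.* Theorem 6.3 remains true if the initial multipliers must be equal. For $\tau=1$, the first sweep on a test problem depends on the initial data only through the vectors $\sum_{j\ge i}w_{ij}\lambda_j^0-\sum_{j>i}x_j^0$. After replacing every $\lambda_j^0$ by $\lambda_m^0$, we can restore these vectors by adjusting $x_m^0,\dots,x_2^0\in\mathbb R^l$ in turn.

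**Theorem 6.4.** *If $m\ge3$ and $0<\tau<1$, then $(W,\tau)$ fails for every stochastic matrix $W$.*

*Proof.* Otherwise $\widetilde W$ satisfies (C1) by Lemma 6.2. Entrywise,

$$\widetilde W\ge\tau W+\tau(1-\tau)W^2,$$

so both $W$ and $W^2$ satisfy (C1). As $m\ge3$, we have $i+2\notin\{i,i+1\}$, and therefore $w_{i,i+1}w_{i+1,i+2}=0$ for every $i$. On a cycle of length at least three, this forces at least two of the numbers $w_{i,i+1}$ to vanish. Then $I-W$ has two zero rows, contrary to Lemma 6.2. □

## 7. Concluding remarks

Updating the Lagrange multiplier after every block needs no correction step, provided that each block receives the right multiplier. Among fixed convex combinations of the last $m$ multipliers, the right choices are exactly those satisfying (C1)–(C3). For three or more blocks, no common damping of the multiplier step is allowed.

The rates in Theorem 4.5 have the same orders as those known for two-block ADMM, and we make no claim about numerical speed. The classification does not cover negative weights, longer memory or dual steps larger than one.
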